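# Weighted Sampling Without Replacement Inherits the Variance and Chernoff Bounds of Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sampling without replacement, also known as successive, Plackett–Luce or Gumbel-top-$k$ sampling, is a standard way to select minibatches, clients and discrete latent variables. For equal weights, Hoeffding showed that it concentrates at least as well as sampling with replacement. For unequal weights, inclusions can be positively correlated, and the comparison has been available only in special cases. We prove it for all weights and all sample sizes. The variance and the moment generating function of every sample sum are at most those of independent draws with the same expected counts. The master bound behind the matrix Chernoff and Bernstein inequalities also holds with no loss in constants. These results remain true under any matroid constraint, and so cover quotas and random minimum spanning trees. The proofs rest on an identity that writes the inclusion probabilities, along every run of the sampler, in terms of averaged orthogonal projections. The same identity gives a convergence rate for a multiplicative iteration that fits the weights to prescribed inclusion probabilities. A three-item example shows that the comparison does not extend to all convex functions.

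## I. Introduction

Importance sampling estimates a large sum from a few of its terms. Terms believed to matter are selected more often, and each selected term is divided by its expected count to keep the estimate unbiased. Stochastic optimization, randomized linear algebra and learning from subsampled data all rely on this device. Their guarantees usually assume independent draws.

A repeated item brings no new information, so implementations often remove each item once it is drawn and renormalize the remaining weights. We study this procedure, called *successive sampling*. It can be run in one pass over a stream [1], or by adding Gumbel noise to the log-weights and keeping the largest scores [2]. One expects the removal of repeats to improve the estimate, and for equal weights this is Hoeffding's comparison theorem [3].

For unequal weights, both usual routes to such a theorem are closed. Negative dependence fails, because the inclusions of two items can be positively correlated [4]. Hoeffding's argument compares all convex functions of the sum, and we show that this conclusion is false already for three items. We prove that the comparison nevertheless holds for the variance and for the Laplace transform, from which the usual tail bounds follow. We establish four results.

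1. The Laplace transform of a successive sample is at most that of independent draws with the same expected counts, and Tropp's master bound for random matrices holds unchanged. No condition is placed on the weights or the values.
2. The Horvitz–Thompson estimator has variance no larger than its with-replacement counterpart, for every sample size. The Jacobian of the inclusion probabilities lies between the two covariance matrices.
3. Weights that approximate any feasible inclusion probabilities can be found in polynomial time. The number of iterations is logarithmic in the number of items.
4. The comparison is sharp. It fails for general convex functions and for general independent random scores.

The first three results hold under an arbitrary matroid constraint.

Section II reviews earlier results and Section III defines the sampler. Section IV gives the comparison theorems, Section V the choice of weights, and Section VI the examples. The main proofs are in the Appendix.

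## II. Related Works

Whether the Horvitz–Thompson estimator [5] improves on sampling with replacement is a question that goes back to Narain [6]; see [7] for a recent account. The answer depends on the design. It is positive for Sampford's design [8], conditional Poisson sampling [9] and pivotal sampling [10]. For successive sampling with arbitrary weights, we know only of results for two draws [6], [11] and of asymptotic variance formulas [12]. Theorem 2 settles the question for every sample size.

Other work changes the estimator. Raj's ordered estimator [13] improves on independent draws in variance, and related estimators are used for gradients of discrete distributions [14]. Threshold conditioning [15], [2] is another option. These estimators give an item a coefficient that depends on the rest of the sample or on the noise. Their guarantees therefore do not control fixed sums over the sample, such as the number of selected items in a group.

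The closest work is that of Ben-Hamou, Peres and Salez [16], who set out to extend Hoeffding's comparison to unequal weights. When the values are ordered like the weights, they bound increasing convex functions of the sum by those of independent draws from the same weights. For arbitrary values they prove a sub-Gaussian inequality in terms of the range of the values, which improves as the sample exhausts the population. Our comparison needs no ordering and covers both tails around the true mean. It also gives bounds in terms of second moments, which matters because importance-weighted values can have a very large range. We borrow from [16] the coupling of samples through one independent sequence.

For matrices, Gross and Nesme [17] treat equal weights. Matrix Chernoff bounds are also known for pipage rounding [18] and, with weaker constants, for homogeneous strongly Rayleigh measures [19]. Both have negatively correlated inclusions, so neither covers successive sampling. Our matrix argument uses Lieb's theorem in the manner of Tropp [20]. The scalar inequality that we obtain is the property called entropic independence in [21], where it is derived from log-concavity of the generating polynomial. Our proof does not use log-concavity.

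Sampling subsets and spanning trees by perturbing scores is common in differentiable learning [22]. The resulting marginals are the gradient of a convex function and fill the interior of the underlying polytope [23]. Iterative correction of the weights appears in [24] for two draws. Our analysis of such an iteration follows the pattern of iterative scaling [25], and Theorem 2 supplies the descent inequality that it needs.

## III. Problem Formulation

There are $n$ items, indexed by $[n]$, with weights $w_i>0$. For a nonempty set $C$, let $w(C)=\sum_{i\in C}w_i$, and let $w(\cdot\mid C)$ be the probability vector proportional to $w$ on $C$ and zero elsewhere.

**Assumption 1 (Matroid constraint).** The feasible samples are the independent sets of a matroid on $[n]$ of rank $m\ge1$, and every single item is feasible.

The closure $\mathrm{cl}(A)$ is the set of items whose addition to $A$ does not raise its rank. The main example is *plain sampling*, in which every set of at most $m$ items is feasible. There $\mathrm{cl}(A)=A$ if $|A|<m$, and $\mathrm{cl}(A)=[n]$ otherwise. Other examples are quotas on disjoint groups of clients, linearly independent sets of feature vectors, and forests in a graph.

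> **Algorithm 1: Successive sampling**
>
> For $j=1,\dots,m$:
> 1. Set $R_j=[n]\setminus\mathrm{cl}(\{I_1,\dots,I_{j-1}\})$.
> 2. Draw $I_j$ from $\mu_j:=w(\cdot\mid R_j)$.
>
> Return $S=\{I_1,\dots,I_m\}$.

We use two equivalent implementations.

- The *scan* reads an i.i.d. sequence from $w(\cdot\mid[n])$ and keeps each item that is outside the closure of those already kept. This is rejection sampling for Step 2.
- The *race* gives item $i$ the arrival time $E_i/w_i$, where the $E_i$ are independent standard exponentials, and applies the same rule in order of arrival. It is obtained by placing the scan on a Poisson process of rate $w([n])$ and ignoring repeats.

The race is the greedy algorithm. It therefore returns the basis of largest total score for the Gumbel-perturbed scores $\ln w_i-\ln E_i$.

Let $\pi_i=\Pr(i\in S)>0$. Since $\sum_i\pi_i=m$, the vector $p=\pi/m$ is a probability distribution. Let $U_1,\dots,U_m$ be i.i.d. with law $p$. This is the only i.i.d. sample that contains each item as often as $S$ does on average. For vectors $g_i$ with sum $G$, the two unbiased estimators are

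$$
\widehat G=\sum_{i\in S}\frac{g_i}{\pi_i},\qquad
\widetilde G=\sum_{j=1}^m\frac{g_{U_j}}{\pi_{U_j}}. \tag{1}
$$

We ask whether the guarantees known for $\widetilde G$ also hold for $\widehat G$. Throughout, $a(S)=\sum_{i\in S}a_i$, the vector $\mathbf 1_S$ is the indicator of $S$, and $\preceq$ is the semidefinite order.

## IV. Concentration Analysis

We begin with the Laplace transform.

**Theorem 1.** *Under Assumption 1, for all positive weights and all Hermitian $d\times d$ matrices $H,A_1,\dots,A_n$,*

$$
\mathbb E\,\mathrm{tr}\exp\Big(H+\sum_{i\in S}A_i\Big)\le
\mathrm{tr}\exp\Big(H+m\log\sum_{i=1}^n p_ie^{A_i}\Big). \tag{2}
$$

*In particular, for every $a\in\mathbb R^n$,*

$$
\mathbb E\,e^{a(S)}\le\Big(\sum_{i=1}^n p_ie^{a_i}\Big)^m=\mathbb E\exp\Big(\sum_{j=1}^m a_{U_j}\Big). \tag{3}
$$

*Proof.* See Appendix A. The idea is that forcing an item into the sample displaces exactly one item from the rest of the run. The law of the displaced item defines a Markov kernel $K_j$ at step $j$. The rows $K_j(I_j,\cdot)$ add up to $\pi$ on every run, and each $K_j$ is an average of conditional expectation operators. These two facts produce a supermartingale. ∎

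The right side of (2) is the master bound of [20] for $m$ independent draws from $p$. Every tail inequality derived from that bound therefore holds for Algorithm 1 with the same constants. For example, consider the minimum spanning tree of a connected graph with independent exponential edge lengths. By (3), the number of its edges in any fixed set satisfies the binomial Chernoff bounds.

We record two consequences for estimation and learning.

**Corollary 1.** *Let $g_1,\dots,g_n$ be Hermitian $d\times d$ matrices. Put $Z_i=g_i/\pi_i-G/m$, $L=\max_i\|Z_i\|$ and $v=\|\sum_i\pi_iZ_i^2\|$, and suppose $v>0$. For all $t>0$,*

$$
\Pr\big(\|\widehat G-G\|\ge t\big)\le 2d\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
$$

*Proof.* We have $\sum_ip_iZ_i=0$ and $\sum_{i\in S}Z_i=\widehat G-G$. For $0<s<3/L$, the Bernstein estimate [26, Lemma 6.6.2] states that

$$
\log\sum_ip_ie^{sZ_i}\preceq\frac{s^2/2}{1-sL/3}\sum_ip_iZ_i^2 .
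$$

Hence (2) gives $\mathbb E\,\mathrm{tr}\,e^{s(\widehat G-G)}\le d\exp\big(\frac{s^2v/2}{1-sL/3}\big)$. Apply Markov's inequality with $s=t/(v+Lt/3)$, and repeat for $-Z_i$. ∎

**Corollary 2.** *Let $\ell(h,i)\in[0,1]$ be the loss of hypothesis $h$ on item $i$. Define*

$$
\mathcal R(h)=\frac1n\sum_{i=1}^n\ell(h,i),\qquad
\widehat{\mathcal R}(h)=\frac1n\sum_{i\in S}\frac{\ell(h,i)}{\pi_i},\qquad
m_0=n\min_i\pi_i .
$$

*Fix a prior $P$, $\lambda>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every posterior $Q$ satisfies*

$$
(1-e^{-\lambda})\,\mathbb E_Q\mathcal R\le\lambda\,\mathbb E_Q\widehat{\mathcal R}+\frac{\mathrm{KL}(Q\|P)+\ln(1/\beta)}{m_0}.
$$

*Proof.* Fix $h$, and put $c=1-e^{-\lambda}$ and $x_i=m_0\ell(h,i)/(n\pi_i)\in[0,1]$. Since $e^{-\lambda x_i}\le1-cx_i$, inequality (3) gives

$$
\mathbb E\,e^{-\lambda m_0\widehat{\mathcal R}(h)}\le\Big(1-\frac{cm_0\mathcal R(h)}{m}\Big)^m\le e^{-cm_0\mathcal R(h)} .
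$$

By Markov's inequality, $\mathbb E_{P}\exp\big(m_0(c\mathcal R-\lambda\widehat{\mathcal R})\big)\le1/\beta$ with probability at least $1-\beta$. Conclude with the inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$. ∎

This is Catoni's bound [27] for importance-weighted learning from a successive sample. Risk bounds for conditional Poisson samples were obtained in [28].

We turn to second moments. Let $\theta_i=\ln w_i$, and let $J$ be the Jacobian with entries $J_{il}=\partial\pi_i/\partial\theta_l$. Put $\varphi(x)=(1-x)\ln\frac1{1-x}$, with $\varphi(1)=0$.

**Theorem 2.** *Under Assumption 1, $J$ is symmetric and*

$$
\mathrm{Cov}(\mathbf 1_S)\preceq J\preceq\mathrm{diag}(\pi)-\frac{\pi\pi^\top}{m}. \tag{4}
$$

*Moreover, $J\preceq2\,\mathrm{diag}(\varphi(\pi_1),\dots,\varphi(\pi_n))$.*

*Proof.* See Appendix B. ∎

The last matrix in (4) is the covariance of the counts of $U_1,\dots,U_m$. This answers the question about the Horvitz–Thompson estimator.

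**Corollary 3.** *For all $g_1,\dots,g_n\in\mathbb R^d$,*

$$
\mathbb E\|\widehat G-G\|^2\le\sum_i\frac{\|g_i\|^2}{\pi_i}-\frac{\|G\|^2}{m}=\mathbb E\|\widetilde G-G\|^2 .
$$

*Also, $\mathbb E\|\widehat G-G\|^2\le2\sum_i\varphi(\pi_i)\|g_i\|^2/\pi_i^2$.*

*Proof.* Apply Theorem 2 to each coordinate of the vectors $g_i/\pi_i$ and sum over coordinates. ∎

Thus any analysis of a stochastic gradient method that uses only unbiasedness and an upper bound on the minibatch variance carries over from $\widetilde G$ to $\widehat G$. The second bound is a finite-population correction: the contribution of an item vanishes as its inclusion probability tends to one.

## V. Sampling With Prescribed Probabilities

Applications usually specify the inclusion probabilities, for instance through gradient norms or leverage scores. The weights must then be fitted to them.

### A. Fitting the Weights

Let the target $q$ have positive entries and lie in the *base polytope*, the convex hull of the indicators of the feasible sets of size $m$. No sampler of such sets can have marginals outside this polytope. For plain sampling the condition is $0<q_i\le1$ and $\sum_iq_i=m$. We measure accuracy by the normalized squared Hellinger distance

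$$
D(x,y)=\frac1m\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .
$$

> **Algorithm 2: Weight fitting**
>
> Input: $q$, $T\ge1$, $\delta\ge0$. Set $w^0=q$.
>
> For $t=0,\dots,T-1$:
> 1. Obtain $\tilde\pi^t$ with $\tilde\pi^t_i\ge\pi_i(w^t)$ for all $i$ and $\sum_i\tilde\pi_i^t\le(1+\delta)m$.
> 2. Set $w_i^{t+1}=w_i^t\,q_i/\tilde\pi_i^t$ for all $i$.
>
> Return the $w^t$, $t<T$, with the smallest $D(q,\tilde\pi^t)$.

For $\delta>0$, Step 1 needs only the sampler itself. Take the empirical inclusion frequencies of $\lceil2n^2\ln(2nT/\beta)/(\delta m)^2\rceil$ runs of Algorithm 1, and add $\delta m/(2n)$ to each. By Hoeffding's inequality and a union bound, all $T$ estimates are valid with probability at least $1-\beta$.

### B. Convergence Guarantees

**Theorem 3.** *Under Assumption 1, the output $w$ of Algorithm 2 satisfies*

$$
D(q,\pi(w))\le\frac{2\ln(en/m)}{T}+4\delta .
$$

*If $q$ is in the relative interior of the base polytope, some positive weights satisfy $\pi(w)=q$ exactly.*

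*Proof.* See Appendix C. The existence statement is essentially known [23] and is included for completeness. ∎

Accuracy $\varepsilon$ therefore takes $O(\ln(en/m)/\varepsilon)$ iterations and a number of sampler runs polynomial in $n$, $1/\varepsilon$ and $\ln(1/\beta)$.

For plain sampling, the three theorems combine as follows. Take any importance sampling distribution with $0<p_i<1/m$ for all $i$. Then some Gumbel-top-$m$ sampler has the same expected counts and, for every sample sum, a variance and a moment generating function that are no larger.

## VI. Sharpness and Counterexamples

### A. The Constants Are Optimal

Inequalities (3) and (4) are equalities when $m=1$. For any fixed $m$, use plain sampling and replace each item by $N$ copies with the same value and weight $w_i/N$. As $N\to\infty$, the sampled values become i.i.d. The two sides of (3) then have the same limit, and so do the two variances.

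### B. General Convex Functions

Take plain sampling with $m=2$, weights $(2,1,1)$ and values $a=(0,1,-1)$. Then $\Pr(S=\{2,3\})=2\cdot\frac14\cdot\frac13=\frac16$, so $p=(\frac5{12},\frac7{24},\frac7{24})$ and $\mathbb E|a(S)|=\frac56$.

For independent draws, $|a_{U_1}+a_{U_2}|$ is zero if both draws are item 1. It has conditional mean one if exactly one draw is item 1, and also if neither is. Hence

$$
\mathbb E|a_{U_1}+a_{U_2}|=1-\frac{25}{144}=\frac{119}{144}<\frac{120}{144}=\mathbb E|a(S)| .
$$

Hoeffding's comparison for all convex functions is therefore false for unequal weights.

### C. Other Random Scores

Independence of the arrival times is not enough. Give $m$ items the fixed times $1,\dots,m$. Give $m$ further items independent times equal to $0$ or $m+1$ with equal probability, and select the $m$ earliest items. The selected fixed items are the first $Z$, where $Z\sim\mathrm{Bin}(m,\frac12)$.

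Let $a$ indicate the fixed items with times in $(m/2,\,m/2+\sqrt m]$. By the central limit theorem, the bounded variable $a(S)/\sqrt m$ has a nonconstant limit in law, so $\mathrm{Var}\,a(S)=\Theta(m)$. The variance under independent draws is at most $\sum_i\pi_ia_i^2\le\sqrt m+1$. The comparison thus fails by a factor of order at least $\sqrt m$.

## VII. Conclusion

Successive sampling with arbitrary weights satisfies the variance, Chernoff and matrix Bernstein bounds of independent sampling with the same expected counts, under any matroid constraint. Its weights can be fitted efficiently to prescribed inclusion probabilities. Neither negative dependence nor convex ordering is needed, and both fail in general. We have not determined the full class of convex functions for which the comparison holds, or whether comparable bounds hold for suprema of empirical processes.

## Appendix

**Matrix facts.** We use three standard facts about Hermitian matrices; see [20], [26].

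- **(F1)** The map $X\mapsto\mathrm{tr}\,e^X$ is convex and is nondecreasing in the semidefinite order.
- **(F2)** For fixed $Y$ and a random $X$ with finitely many values, $\mathbb E\,\mathrm{tr}\,e^{Y+X}\le\mathrm{tr}\exp(Y+\log\mathbb Ee^X)$. This is Lieb's concavity theorem combined with Jensen's inequality [20, Corollary 3.3].
- **(F3)** For each $M\succ0$ there is an affine map $\Lambda$ with $\Lambda(M)=\log M$ and $\log X\preceq\Lambda(X)$ for all $X\succ0$. It is the tangent at $M$ of the operator concave function $\log$.

### A. Proof of Theorem 1

Let $\mathcal F_j=\sigma(I_1,\dots,I_j)$. Given $\mathcal F_{j-1}$, let an independent copy of Algorithm 1 finish the run from step $j$. Its sets of available items are

$$
R_j=R'_j\supset R'_{j+1}\supset\dots\supset R'_{m+1}=\emptyset .
$$

The cells $C_l=R'_l\setminus R'_{l+1}$, for $j\le l\le m$, form a random partition $\mathcal C$ of $R_j$. In plain sampling, all cells except possibly the last are singletons.

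Write $C(i)$ for the cell that contains $i$, and $\mathbb E'$ for expectation over the copy alone. Define the $\mathcal F_{j-1}$-measurable kernel

$$
K_j(i,\cdot)=\mathbb E'\,w(\cdot\mid C(i)),\qquad i\in R_j .
$$

For scalar or matrix values $b_i$, let $\bar b_C=\sum_{i\in C}w(i\mid C)\,b_i$. Then

$$
(K_jb)(i):=\sum_lK_j(i,l)\,b_l=\mathbb E'\,\bar b_{C(i)} . \tag{5}
$$

Lemma A.1 below shows that, on every run,

$$
\sum_{j=1}^m(K_jb)(I_j)=\sum_{i=1}^n\pi_ib_i . \tag{6}
$$

Now let $M=\sum_ip_ie^{A_i}$, take $\Lambda$ from (F3), and set $B_i=\Lambda(e^{A_i})$. Since $\Lambda$ is affine,

$$
\sum_i\pi_iB_i=m\log M,\qquad
\log\sum_{i\in C}w(i\mid C)\,e^{A_i}\preceq\bar B_C\quad\text{for every nonempty }C. \tag{7}
$$

Define

$$
Y_0=H+m\log M,\qquad Y_j=Y_{j-1}+A_{I_j}-(K_jB)(I_j).
$$

By (6) and (7), $Y_m=H+\sum_{i\in S}A_i$. For each step,

$$
\begin{aligned}
\mathbb E\big[\mathrm{tr}\,e^{Y_j}\mid\mathcal F_{j-1}\big]
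&=\sum_{i\in R_j}\mu_j(i)\,\mathrm{tr}\exp\big(Y_{j-1}+A_i-\mathbb E'\bar B_{C(i)}\big)\\
&\overset{(a)}{\le}\mathbb E'\sum_{C\in\mathcal C}\mu_j(C)\sum_{i\in C}w(i\mid C)\,\mathrm{tr}\exp\big(Y_{j-1}-\bar B_C+A_i\big)\\
&\overset{(b)}{\le}\mathbb E'\sum_{C\in\mathcal C}\mu_j(C)\,\mathrm{tr}\exp\Big(Y_{j-1}-\bar B_C+\log\sum_{i\in C}w(i\mid C)e^{A_i}\Big)\\
&\overset{(c)}{\le}\mathrm{tr}\,e^{Y_{j-1}} .
\end{aligned}
$$

Step (a) uses the convexity in (F1) and the identity $\mu_j(i)=\mu_j(C)\,w(i\mid C)$ for $i\in C$. Step (b) applies (F2) inside each cell. Step (c) uses (7) and the monotonicity in (F1).

It follows that $\mathbb E\,\mathrm{tr}\,e^{Y_m}\le\mathrm{tr}\,e^{Y_0}$, which is (2). Taking $d=1$ and $H=0$ gives (3). ∎

**Lemma A.1.** *Every run of Algorithm 1 satisfies $\sum_{j=1}^mK_j(I_j,\cdot)=\pi$.*

*Proof.* Let $\mathbf e_i$ be the $i$th unit vector, and let

$$
\rho_j=\mathbb E\Big[\sum_{l=j}^m\mathbf e_{I_l}\,\Big|\,\mathcal F_{j-1}\Big].
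$$

Then $\rho_1=\pi$ and $\rho_{m+1}=0$, so it suffices to prove $\rho_j-\rho_{j+1}=K_j(I_j,\cdot)$. Fix the set $V$ of the first $j-1$ draws, and fix the value $I_j=i\in R_j$.

*Step 1: exactly one item is displaced.* Run two scans on a common fresh i.i.d. sequence $X_1,X_2,\dots$. The first starts with $V$ already kept, and the second starts with $V\cup\{i\}$ already kept. The indicator vectors of the further items that they keep have means $\rho_j$ and $\rho_{j+1}$, respectively.

Put $V_t=V\cup\{X_1,\dots,X_t\}$. Discarded items lie in the closure of the kept ones. So the first scan keeps $X_t$ exactly when $\mathrm{rank}(V_t)$ increases at time $t$, and the second does so exactly when $\mathrm{rank}(V_t\cup\{i\})$ increases.

Let $\tau$ be the first $t$ with $i\in\mathrm{cl}(V_t)$. It is almost surely finite, and $\tau\ge1$ because $i\in R_j$. By the definition of closure,

$$
\mathrm{rank}(V_t\cup\{i\})=\mathrm{rank}(V_t)+\mathbf 1\{t<\tau\}.
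$$

The scans therefore make the same decision at every time other than $\tau$. At time $\tau$, the first keeps $X_\tau$ and the second does not. Thus

$$
\rho_j-\rho_{j+1}=\mathbb E'\,\mathbf e_{X_\tau}, \tag{8}
$$

where we identify the first scan with the copy that defines $K_j$.

*Step 2: the law of the displaced item.* Let $I'_j,\dots,I'_m$ be the draws of that copy. The cell $C_l$ consists of the items that enter the closure when $I'_l$ is added. Hence $X_\tau=I'_l$ for the unique $l$ with $i\in C_l$.

Condition on the draws before step $l$, and let $W$ be the set selected so far. By the exchange property of matroid closure, the relation $y\in\mathrm{cl}(W\cup\{x\})$ is an equivalence relation on $R'_l$. The cell $C_l$ is the class of $I'_l$, and $I'_l$ has law $w(\cdot\mid R'_l)$. Given also $C_l$, the item $I'_l$ therefore has law $w(\cdot\mid C_l)$. Consequently,

$$
\mathbb E'\,\mathbf e_{X_\tau}
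=\sum_{l=j}^m\mathbb E'\big[\mathbf 1\{i\in C_l\}\,\mathbf e_{I'_l}\big]
=\sum_{l=j}^m\mathbb E'\big[\mathbf 1\{i\in C_l\}\,w(\cdot\mid C_l)\big]
=K_j(i,\cdot).
$$

Together with (8), this proves the lemma. ∎

### B. Proof of Theorem 2

Write $\langle a,b\rangle_j=\sum_{i\in R_j}\mu_j(i)a_ib_i$. For a fixed partition of $R_j$, replacing $b_i$ by $\bar b_{C(i)}$ is an orthogonal projection for this inner product, and it fixes constants. By (5), $K_j$ is an average of such projections. Therefore $N_j:=\mathrm{Id}-K_j$ is self-adjoint, has spectrum in $[0,1]$, and annihilates constants. In particular,

$$
\langle N_ja,\mathbf 1\rangle_j=0,\qquad
\langle N_ja,N_ja\rangle_j\le\langle N_ja,a\rangle_j\le\langle a,a\rangle_j . \tag{9}
$$

We identify the expected sum over $j$ of each of these three quadratic forms.

First, (6) gives $a(S)-\pi^\top a=\sum_j(N_ja)(I_j)$. The summands are martingale differences by (9), so

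$$
a^\top\mathrm{Cov}(\mathbf 1_S)\,a=\sum_j\mathbb E\langle N_ja,N_ja\rangle_j . \tag{10}
$$

Second, a feasible ordered sample has probability $\prod_jw_{I_j}/w(R_j)$. The derivative of its logarithm with respect to $\theta$ in direction $b$ is $\sum_j\big(b_{I_j}-\langle b,\mathbf 1\rangle_j\big)$, which is also a sum of martingale differences. Differentiating the finite sum $\mathbb E\,a(S)$ gives

$$
a^\top Jb=\mathbb E\Big[\big(a(S)-\pi^\top a\big)\sum_j\big(b_{I_j}-\langle b,\mathbf 1\rangle_j\big)\Big]
=\sum_j\mathbb E\langle N_ja,b\rangle_j . \tag{11}
$$

Hence $J$ is symmetric and $J\mathbf 1=0$.

Third,

$$
\sum_i\pi_ia_i^2=\sum_j\mathbb E\,a_{I_j}^2=\sum_j\mathbb E\langle a,a\rangle_j . \tag{12}
$$

Equations (9)–(12) yield $\mathrm{Cov}(\mathbf 1_S)\preceq J\preceq\mathrm{diag}(\pi)$. Since $J\mathbf 1=0$, we may apply the second inequality to $a-c\mathbf 1$ with $c=\pi^\top a/m$. This gives

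$$
a^\top Ja\le\sum_i\pi_i(a_i-c)^2=\sum_i\pi_ia_i^2-\frac{(\pi^\top a)^2}{m},
$$

which proves (4).

For the last claim, the entries of $K_j$ are nonnegative, so (11) gives $J_{il}\le0$ for $i\ne l$. As the rows of $J$ sum to zero,

$$
a^\top Ja=\sum_{i<l}|J_{il}|(a_i-a_l)^2\le2\sum_iJ_{ii}a_i^2 .
$$

In the race, let $\tau_i\in(0,\infty]$ be the first time at which $i$ lies in the closure of the other items that have arrived. It depends on neither $w_i$ nor $E_i$, and $i$ is selected exactly when $E_i/w_i<\tau_i$. With $\xi=e^{-w_i\tau_i}$ we have $1-\pi_i=\mathbb E\xi$.

The derivative of $\xi$ in $\theta_i$ is $\xi\ln\xi$, which is bounded (with $0\ln0=0$). Differentiating under the expectation and using Jensen's inequality gives

$$
J_{ii}=\mathbb E[-\xi\ln\xi]\le\varphi(\pi_i). \qquad\blacksquare
$$

### C. Proof of Theorem 3

With $B$ ranging over the bases of the matroid, define

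$$
F(\theta)=\mathbb E\max_B\sum_{i\in B}(\theta_i-\ln E_i),\qquad\Phi(\theta)=F(\theta)-q^\top\theta .
$$

The maximizer is almost surely unique and is the output of the race. Dominated convergence gives $\nabla F=\pi$, so $\nabla^2F=J$. Since $\mathbb E[-\ln E_i]$ is Euler's constant, which is positive, Jensen's inequality gives

$$
\Phi(\theta)\ge\max_B\theta(B)-q^\top\theta\ge0 . \tag{13}
$$

The last inequality holds because $q$ is in the base polytope.

*Descent.* The function $f(w)=F(\ln w)$ has partial derivatives $\pi_i/w_i$ and Hessian

$$
\mathrm{diag}(w)^{-1}\big(J-\mathrm{diag}(\pi)\big)\,\mathrm{diag}(w)^{-1}.
$$

By Theorem 2, $f$ is concave on the positive orthant. Writing $\pi^t=\pi(w^t)$, we obtain

$$
f(w^{t+1})-f(w^t)\le\sum_i\pi_i^t\Big(\frac{q_i}{\tilde\pi_i^t}-1\Big)\le\sum_iq_i-m=0 .
$$

For $x,y>0$ we have $x\ln(x/y)\ge2x-2\sqrt{xy}=(\sqrt x-\sqrt y)^2+x-y$. Therefore

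$$
\Phi(\ln w^t)-\Phi(\ln w^{t+1})\ge\sum_iq_i\ln\frac{q_i}{\tilde\pi^t_i}\ge m\,D(q,\tilde\pi^t)-m\delta . \tag{14}
$$

*Initial value.* Bounding the maximum by the sum of all positive parts gives

$$
F(\ln q)\le\sum_i\int_0^\infty\Pr(E_i<q_ie^{-x})\,dx\le\sum_iq_i=m .
$$

Also $\sum_iq_i\ln(1/q_i)\le m\ln(n/m)$ by Jensen's inequality. Thus $\Phi(\ln w^0)\le m\ln(en/m)$.

Summing (14) and using (13), the returned iterate satisfies $D(q,\tilde\pi^t)\le\ln(en/m)/T+\delta$. Since $(\sqrt y-\sqrt x)^2\le y-x$ for $y\ge x$, we also have $D(\tilde\pi^t,\pi^t)\le\delta$. The stated bound follows from

$$
D(q,\pi^t)\le2D(q,\tilde\pi^t)+2D(\tilde\pi^t,\pi^t).
$$

*Existence.* Let $\mathcal N$ be the subspace of those $\theta$ for which $\theta(B)$ is the same for all bases. The function $\Phi$ is invariant under translation by $\mathcal N$.

If $q$ is in the relative interior, it is a convex combination of all the bases with positive coefficients. The middle expression in (13) is then positive for $\theta\notin\mathcal N$. It is also continuous and positively homogeneous, so $\Phi$ is coercive on $\mathcal N^\perp$. Hence $\Phi$ has a global minimizer, and there $\pi-q=\nabla\Phi=0$. ∎
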